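# Sharp Lower Bounds on the Number of Split Steps in the Viscosity Scheme for Split Variational Inclusion and a Finite Collection of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity scheme of Dilshad, Aljohani, and Akram performs a split step, consisting of two resolvents, a linear operator, and its adjoint, at every iteration. We determine how rarely this step can be performed, at iterations chosen in advance, if their strong convergence theorem is to remain true. The number of split steps among the first $n$ iterations must grow faster than the sum of the first $n$ viscosity weights, and every faster rate of growth is enough for a suitable choice of iterations. For weights of order $1/k$, this threshold is $\log n$. If, for such weights, the split steps are taken independently with nonincreasing probabilities, the sharp threshold for their expected number is $\log n\log\log n$ for almost sure convergence on each given problem, and $(\log n)^2$ for almost sure convergence on all problems at once. We also show that additional split steps can destroy convergence, and that convergence in all finite dimensions does not imply convergence in Hilbert space.

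## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces. A self-mapping of $\mathcal H_1$ is nonexpansive if it is $1$-Lipschitz, and a contraction if it is $\kappa$-Lipschitz with $\kappa<1$. For nonexpansive $T_1,\dots,T_M$, the fixed-point problem asks for a point of $F=\bigcap_{n=1}^M\operatorname{Fix}(T_n)$. Halpern [1] obtained strong convergence for one mapping by averaging with an anchor. Bauschke [2] treated several mappings in cyclic order, and Moudafi [3] replaced the anchor by a contraction.

Split variational inequalities and inclusions go back to [4, 5]. Let $G_i$ be maximal monotone on $\mathcal H_i$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inclusion problem asks for a point of
$$\Xi=\{x:0\in G_1(x),\ 0\in G_2(Ax)\}.$$
Byrne et al. [6] solved it by iterating the *split step*
$$S=J_\lambda^{G_1}\big(I+\mu A^*(J_\lambda^{G_2}-I)A\big),\qquad \lambda>0,\quad 0<\mu<1/\|A\|^2,\tag{1}$$
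where $J_\lambda^G=(I+\lambda G)^{-1}$.

Kazmi and Rizvi [7] combined the two problems for $M=1$. Dilshad, Aljohani, and Akram [8] considered, for any $M$, the scheme
$$u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{[k+1]}Su_k.\tag{2}$$
Here $f$ is a contraction, $[k]\in\{1,\dots,M\}$ is congruent to $k$ modulo $M$, and
$$\alpha_k\in(0,1),\qquad \alpha_k\to0,\qquad \sum\alpha_k=\infty,\qquad\sum|\alpha_{k+1}-\alpha_k|<\infty.\tag{3}$$
Their Theorem 12 states that, if $\Gamma=F\cap\Xi\ne\emptyset$ and Condition C below holds, then $u_k$ converges strongly to the point $\bar v=P_\Gamma f(\bar v)$.

Only the split step uses $A$, $A^*$, and the resolvents, so it is natural to ask how often it is needed. Operators are skipped in block-iterative and randomly activated methods [9–11], and the recent paper [12] weakens a resolvent step by letting its parameter vanish. Those works rely on averaged or strongly quasi-nonexpansive operators. In (2), the $T_n$ may be rotations, and an orbit may visit $\Xi$ exactly when it is examined. The arithmetic of the chosen iterations therefore matters.

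For unitary operators, averages along a set of integers are controlled by exponential sums [13]. Kahane and Katznelson [14] showed that a random set containing $k$ with probability $p_k$ changes its harmonic-analytic nature between the cases $kp_k=O(1)$ and $kp_k\to\infty$. Our mappings are nonlinear, each split step alters the orbit, and the thresholds turn out to be different.

We prove that a local Weyl-type condition on the chosen iterations suffices for convergence, and we obtain matching lower bounds on their number. For weights of order $1/k$, such as those in the numerical example of [8], the results are as follows.

| Choice of split steps | Requirement | Threshold for the (expected) number up to $n$ |
|---|---|---|
| Deterministic | All problems | $\log n$ |
| Independent, nonincreasing probabilities | Each problem, almost surely | $\log n\log\log n$ |
| Independent, nonincreasing probabilities | Almost surely, all problems | $(\log n)^2$ |

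In each row, the ratio of the number of split steps to the threshold must tend to infinity, and it may do so arbitrarily slowly. Our use of invariant means follows Takahashi [15] and Shioji and Takahashi [16].

## 2. Preliminaries and Auxiliary Results

We fix weights satisfying (3) and write $\mathbb T$ for the complex unit circle.

**Definition 1.** Put $s_n=\sum_{k<n}\alpha_k$ and $W(t,\delta)=\{k:t\le s_k<t+\delta\}$. For a bounded scalar sequence $b$, let
$$\|b\|_\alpha=\limsup_{t\to\infty}\sum_{k\in W(t,1)}\alpha_k|b_k|.$$
The weights are *harmonic* if $(k+1)\alpha_k$ lies between two positive constants.

The Cauchy–Schwarz inequality gives $\|b\|_\alpha^2\le\||b|^2\|_\alpha$. For harmonic weights, $\|b\|_\alpha$ is within constant factors of
$$\limsup_{m\to\infty}2^{-m}\sum_{k\in D_m}|b_k|,\qquad D_m=[2^m,2^{m+1})\cap\mathbb Z.\tag{4}$$
Indeed, each $W(t,1)$ is covered by boundedly many $D_m$ for large $t$, and conversely.

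**Definition 2.** A *mean* is a positive linear functional $L$ on $\ell^\infty$ with $L(1)=1$. A shift-invariant mean is a *Banach limit*. We call a Banach limit an *$\alpha$-limit* if $|L(b)|\le K\|b\|_\alpha$ for some constant $K$ and all $b$. For a bounded sequence of vectors, $L(x_k)$ is defined by $\langle L(x_k),x\rangle=L\langle x_k,x\rangle$.

**Lemma 3** (see [6, 17]). *If $\Xi\ne\emptyset$, then $S$ is averaged and $\operatorname{Fix}(S)=\Xi$. In particular, $S$ is nonexpansive, and for some $\tau>0$,*
$$\|Sx-u^*\|^2\le\|x-u^*\|^2-\tau\|x-Sx\|^2\qquad(x\in\mathcal H_1,\ u^*\in\Xi).$$

**Lemma 4.** *Let $L$ be a mean, let $\{x_k\}$ be bounded, and put $\bar x=L(x_k)$. Then $\bar x$ is the unique minimizer of $\varphi(x)=L\|x_k-x\|^2$. If $V$ is nonexpansive and $L\|x_k-Vx_k\|=0$, then $V\bar x=\bar x$.*

*Proof.* Expanding gives $\varphi(x)=\varphi(\bar x)+\|x-\bar x\|^2$. Under the last hypothesis, $\varphi(V\bar x)=L\|Vx_k-V\bar x\|^2\le\varphi(\bar x)$. ∎

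**Lemma 5** (see [18, Chapter 1, Section 3]). *Suppose that, for some $m\ge1$, the derivative $\psi^{(m)}(x)$ is eventually monotone and tends to $0$, while $x|\psi^{(m)}(x)|\to\infty$. Then $\{\psi(j)\}$ is uniformly distributed modulo $1$.*

## 3. Iterative Scheme, Its Convergence, and Lower Bounds

**Iterative Scheme 6.** Choose $E\subset\{0,1,2,\dots\}$ and $u_0\in\mathcal H_1$. For $k\ge0$, compute
$$v_k=\begin{cases}Su_k,&k\in E,\\u_k,&k\notin E,\end{cases}\qquad u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{[k+1]}v_k.$$

**Condition C.** The composition $T=T_M\circ\cdots\circ T_1$ satisfies $\operatorname{Fix}(T)=F$.

The factors are ordered as the scheme applies them, which is the form used in the proof in [8].

**Definition 7.** A *problem* is a choice of $\mathcal H_1,\mathcal H_2,A,G_1,G_2,\lambda,\mu,M,T_1,\dots,T_M,f,u_0$ as in Section 1, with $\Gamma\ne\emptyset$ and Condition C. The set $E$ is *admissible* if $u_k\to\bar v$ strongly for every problem.

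Since $\|v_k-\bar v\|\le\|u_k-\bar v\|$, this also gives $v_k\to\bar v$. For infinite $E$, let $k^{(1)}<k^{(2)}<\cdots$ be the elements of $E$ that are at least $k$, and put
$$P_{k,r}(z)=\frac1r\sum_{i=1}^rz^{k^{(i)}}.$$

**Condition D.** The set $E$ is infinite, and

- (D1) $s_{k^{(1)}}-s_k\to0$ as $k\to\infty$;
- (D2) $\|P_{\cdot,r}(z)\|_\alpha\to0$ as $r\to\infty$, for every $z\in\mathbb T\setminus\{1\}$.

Below, $K$ denotes constants that may depend on the problem, the weights, and fixed vectors, but not on the indices.

**Lemma 8.** *The iterates are bounded independently of $E$. For $u^*\in\Gamma$, put*
$$d_k=\|u_k-v_k\|,\qquad e_k(u^*)=\|u_k-u^*\|^2-\|u_{k+1}-u^*\|^2+\alpha_k\|f(u_k)-u^*\|^2.$$
*Then, with $K$ independent of $E$,*
$$\|u_{k+1}-T_{[k+1]}u_k\|\le d_k+K\alpha_k,\tag{5}$$
$$\tau d_k^2\le e_k(u^*),\qquad\sum_{m\le k<n}e_k(u^*)\le K(1+s_n-s_m).\tag{6}$$

*Proof.* Boundedness follows by induction from
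$$\|u_{k+1}-u^*\|\le(1-(1-\kappa)\alpha_k)\|u_k-u^*\|+\alpha_k\|f(u^*)-u^*\|,$$
and it implies (5). By convexity, $\|u_{k+1}-u^*\|^2\le\alpha_k\|f(u_k)-u^*\|^2+\|v_k-u^*\|^2$. Lemma 3 and telescoping now give (6). ∎

For a Banach limit $L$ and a residue $\rho$ modulo $M$, define the mean $L_\rho(b)=M\,L(\mathbf 1_{k\equiv\rho}\,b_k)$.

**Lemma 9.** *For every $E$ and every Banach limit $L$, the point $L(u_k)$ belongs to $F$ and equals $L_\rho(u_k)$ for all $\rho$.*

*Proof.* Shift invariance gives $L(e_k(u^*))=0$, hence $L(d_k)=0$. Put $\varphi_\rho(x)=L_\rho\|u_k-x\|^2$ and $y=L_0(u_k)$. By (5),
$$\varphi_{\rho+1}(T_{[\rho+1]}x)\le\varphi_\rho(x).$$
Going once around the cycle shows that all $\varphi_\rho$ have the same minimum and that $\varphi_0(Ty)\le\varphi_0(y)$. Thus $y\in F$ by Lemma 4 and Condition C. It follows that $\varphi_\rho(y)\le\varphi_0(y)$, so $y=L_\rho(u_k)$ for every $\rho$. Finally, $L$ is the average of the $L_\rho$. ∎

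**Lemma 10.** *If $L(u_k)\in\Xi$ for every $\alpha$-limit $L$, then $u_k\to\bar v$.*

*Proof.* Translate so that $\bar v=0$. Then $\langle f(0),x\rangle\le0$ for $x\in\Gamma$. With $\beta_k=(1-\kappa)\alpha_k$, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$\|u_{k+1}\|^2\le(1-\beta_k)\|u_k\|^2+2\alpha_k\langle f(0),u_{k+1}\rangle.$$
Therefore
$$\|u_n\|^2\le o(1)+\frac2{1-\kappa}\sum_{k<n}a_{n,k}\langle f(0),u_{k+1}\rangle,\qquad a_{n,k}=\beta_k\prod_{k<i<n}(1-\beta_i).\tag{7}$$
Take a free ultrafilter along which $\|u_n\|$ tends to its upper limit, and let $L(b)$ be the limit of $\sum_{k<n}a_{n,k}b_k$ along it.

This is a mean, because $\sum_ka_{n,k}\to1$. For $k<n-1$,
$$|a_{n,k+1}-a_{n,k}|\le|\beta_{k+1}-\beta_k|\prod_{k+1<i<n}(1-\beta_i)+\beta_ka_{n,k+1}.$$
By (3), the sum of these terms tends to $0$, as do $a_{n,0}$ and $a_{n,n-1}$. Hence $L$ is shift invariant. Also $a_{n,k}\le3\alpha_k\exp(-(1-\kappa)(s_n-s_k))$. Summing over the sets $W(s_n-i,1)$, $i\ge1$, shows that $L$ is an $\alpha$-limit.

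By Lemma 9 and the hypothesis, $L(u_k)\in\Gamma$. Now (7) gives $\limsup\|u_n\|^2\le0$. ∎

We come to the convergence theorem. Its main point is that one spectral measure controls the relevant averages over arbitrarily long gaps of $E$, although $T$ is nonlinear.

**Theorem 11.** *Every set satisfying Condition D is admissible.*

*Proof.* Fix a problem, translate so that $\bar v=0$, and fix an $\alpha$-limit $L$, acting in the variable $k$. We must show that $y=L(u_k)$ belongs to $\Xi$.

*Step 1. Over a bounded number of split steps, the iterates are close to an orbit.* Fix $r,h$ and $u^*\in\Gamma$, and put
$$I_k=\{k,\dots,k^{(r)}+h\},\qquad\varepsilon_k=\sum_{i\in I_k}\big(\alpha_i+d_i+e_i(0)+e_i(u^*)\big).$$
By (D1), $\sum_{i\in I_k}\alpha_i\to0$. For large $t$, we thus have $I_k\subset W(t,2)$ whenever $k\in W(t,1)$. For a given $i$, the indices $k\in W(t,1)$ with $i\in I_k$ all lie in $I_{k_0}$, where $k_0$ is the least of them. Their total weight is therefore $o(1)$, uniformly in $i$. By (6),
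$$\sum_{k\in W(t,1)}\alpha_k\sum_{i\in I_k}e_i(u^*)\le o(1)\sum_{i\in W(t,2)}e_i(u^*)\to0,$$
and likewise for $e_i(0)$. Since $|I_k\cap E|\le r+h$, we also have $(\sum_{I_k}d_i)^2\le(r+h)\tau^{-1}\sum_{I_k}e_i(0)$. Hence $\{\varepsilon_k\}$ is bounded and $L(\varepsilon_k)=0$.

For $i\le i'$ in $I_k$, Lemma 8 gives
$$\|u_{i'}-T_{[i']}\cdots T_{[i+1]}u_i\|+\big|\|u_{i'}\|^2-\|u_i\|^2\big|+|\langle u_{i'}-u_i,u^*\rangle|\le K\varepsilon_k.\tag{8}$$

*Step 2. A mean carried by the split steps.* Let $B_{k,r}$ be the set of multiples of $M$ among $k^{(1)},\dots,k^{(r)}$, and put
$$Q_{k,r}(\zeta)=\frac Mr\sum_{l\in B_{k,r}}\zeta^{l/M}.$$
Since $Q_{k,r}(z^M)=\sum_{\vartheta^M=1}P_{k,r}(\vartheta z)$, (D2) implies
$$\lim_{r\to\infty}\|Q_{\cdot,r}(\zeta)-\mathbf 1_{\{1\}}(\zeta)\|_\alpha=0\qquad(\zeta\in\mathbb T).\tag{9}$$
Fix a free ultrafilter $\mathcal U$. By (9) with $\zeta=1$, the formula
$$\Lambda(b)=\lim_{r\to\mathcal U}L\Big(\frac Mr\sum_{l\in B_{k,r}}b_l\Big)$$
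defines a mean, acting in the variable $l$. Put $w_j=\Lambda(u_{l+jM})$ for $j\ge0$. Step 1 gives, for every $j$,
$$\Lambda\|u_l-Su_l\|=0,\qquad\Lambda\|u_{l+(j+1)M}-Tu_{l+jM}\|=0,\qquad\Lambda\|u_{l+jM}\|^2=\Lambda\|u_l\|^2.\tag{10}$$
In particular, $w_0\in\Xi$ by Lemma 4.

For multiples $l\ge k$ of $M$, let $x_l=T_{[l]}\cdots T_{[k+1]}u_k$, so that $x_{l+M}=Tx_l$. Fix $i,j\ge0$ and $p\in F$. Let $\Delta_l$ be either $\|x_{l+iM}-x_{l+jM}\|^2$ or $\|x_{l+jM}-p\|^2$. In both cases $\Delta_l$ is bounded and nonincreasing, so
$$0\le\frac Mr\sum_{l\in B_{k,r}}(\Delta_l-\Delta_{l+M})\le\frac Kr.$$
Together with (8) and (10), this shows that $\Lambda\langle u_{l+iM},u_{l+jM}\rangle$ depends only on $i-j$, and that
$$\langle w_j,p\rangle=\langle w_0,p\rangle\qquad(j\ge0,\ p\in F).\tag{11}$$

By Herglotz's theorem, $\Lambda\langle u_{l+iM},u_{l+jM}\rangle=\int\zeta^{i-j}\,d\nu$ for a finite positive measure $\nu$ on $\mathbb T$. For finitely supported real coefficients $c_j$,
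$$\Big\|\sum c_jw_j\Big\|^2\le\Lambda\Big\|\sum c_ju_{l+jM}\Big\|^2=\int\Big|\sum c_j\zeta^j\Big|^2d\nu.$$
The polynomials $J^{-1}\sum_{j<J}\zeta^j$ converge to $\mathbf 1_{\{1\}}$ in $L^2(\nu)$. Hence $J^{-1}\sum_{j<J}w_j$ converges strongly to some $\bar w$, and
$$\Big\|\sum c_jw_j-\bar w\Big\|^2\le\int\Big|\sum c_j\zeta^j-\mathbf 1_{\{1\}}\Big|^2d\nu.\tag{12}$$
Put $\eta_{k,r}=\|Q_{k,r}-\mathbf 1_{\{1\}}\|_{L^2(\nu)}$. Since $|Q_{k,r}|\le M$, the reverse Fatou lemma, (9), and dominated convergence give
$$\|\eta_{\cdot,r}^2\|_\alpha\le\int\big\||Q_{\cdot,r}(\zeta)-\mathbf 1_{\{1\}}(\zeta)|^2\big\|_\alpha\,d\nu(\zeta)\to0\qquad(r\to\infty).\tag{13}$$

*Step 3. We have $w_0=\bar w\in\Gamma$.* For $x\in\mathcal H_1$, (10) implies $\Lambda\|u_{l+(j+1)M}-Tx\|^2\le\Lambda\|u_{l+jM}-x\|^2$. Expanding and using (10) again, we get
$$\|Tx\|^2-2\langle Tx,w_{j+1}\rangle\le\|x\|^2-2\langle x,w_j\rangle.\tag{14}$$
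Averaging over $j$ yields $\|Tx-\bar w\|\le\|x-\bar w\|$. The choice $x=\bar w$ shows that $\bar w\in F$. By (11),
$$\langle w_0,\bar w\rangle=\|\bar w\|^2.\tag{15}$$

Inequality (14) has no error term, so it can be iterated any number $m$ of times:
$$2\langle x,w_0\rangle\le2\langle T^mx,w_m\rangle+\|x\|^2-\|T^mx\|^2.$$
Let $R>r$, $l\in B_{k,r}$, and $l'\in B_{k,R}\setminus B_{k,r}$. Take $x=u_l$ and $m=(l'-l)/M$. By (8), with $\varepsilon_k$ formed for $R$,
$$\langle u_l,w_0\rangle\le\langle u_{l'},w_{(l'-l)/M}\rangle+K\varepsilon_k.$$
Multiply by $M/r$, sum over $l$, and apply (12) to the polynomial $\zeta^{l'/M}\overline{Q_{k,r}(\zeta)}$. The result is
$$\frac Mr\sum_{l\in B_{k,r}}\langle u_l,w_0\rangle\le\langle u_{l'},\bar w\rangle+K\eta_{k,r}+K\varepsilon_k.$$
Next multiply by $M/R$, sum over $l'$, apply $L$, and let $R\to\mathcal U$. By (9) with $\zeta=1$,
$$L\Big(\frac Mr\sum_{l\in B_{k,r}}\langle u_l,w_0\rangle\Big)\le\langle w_0,\bar w\rangle+KL(\eta_{k,r}).$$
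Letting $r\to\mathcal U$ and using (13), we obtain $\|w_0\|^2\le\langle w_0,\bar w\rangle$. With (15), this forces $w_0=\bar w$. Thus $\bar w\in F\cap\Xi$.

*Step 4. We have $y=\bar w$.* By Lemma 9, $y\in F$. For $l\in B_{k,r}$, (8) therefore gives $\|u_l-y\|\le\|u_k-y\|+K\varepsilon_k$. Using the other two parts of (8), with $u^*=\bar w$, we find
$$\langle u_k,y\rangle\le\langle u_l,y\rangle+K\varepsilon_k,\qquad|\langle u_k-u_l,\bar w\rangle|\le K\varepsilon_k.$$
Averaging as in the definition of $\Lambda$ gives $\|y\|^2\le\langle\bar w,y\rangle=\|\bar w\|^2$. Hence $y=\bar w\in\Xi$, and Lemma 10 applies. ∎

All our lower bounds come from the next lemma.

**Lemma 12.** *Let $U$ be an orthogonal operator without nonzero fixed vectors on a real Hilbert space $\mathcal H_0$, possibly $\{0\}$, and let $h,\xi\in\mathcal H_0$. Suppose that there are $\delta>0$ and intervals $[m_i,n_i)$ with $m_i\to\infty$ and $s_{n_i}-s_{m_i}\ge\delta$ such that*
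$$\langle U^kh,\xi\rangle\ge1\qquad\text{for all }k\in E\cap[m_i,n_i).$$
*Then there is a problem on $\mathbb R\oplus\mathcal H_0$, depending only on $U$ and $\xi$, for which $\{u_k\}$ converges strongly to no point of $\Gamma$.*

*Proof.* Take $M=1$, $\mathcal H_2=\mathbb R$, and
$$T(t,x)=(t,Ux),\qquad A(t,x)=t-\langle x,\xi\rangle,\qquad f\equiv(1,0).$$
Let $G_1=0$, and let $G_2$ be the normal cone operator of $(-\infty,0]$. Then $\Gamma=\{(t,0):t\le0\}$ and $Su=u-\mu A^*\max(Au,0)$. Thus $\langle Su,z\rangle\ge\langle u,z\rangle$ whenever $Az\le0$.

The vectors $z_k=(1,U^kh)$ satisfy $Tz_k=z_{k+1}$, and $Az_k\le0$ for $k\in E\cap[m_i,n_i)$. Throughout these intervals, we therefore have
$$1-\langle u_{k+1},z_{k+1}\rangle\le(1-\alpha_k)(1-\langle u_k,z_k\rangle).$$
If $u_k\to(t,0)\in\Gamma$, this gives $1-t\le e^{-\delta}(1-t)$, which is impossible. ∎

**Theorem 13.** *Let the weights satisfy (3), and put $N_E(n)=|E\cap[0,n)|$.*

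1. *Every admissible set satisfies $N_E(n)/s_n\to\infty$.*
2. *For every function $\omega(n)\to\infty$, some admissible set satisfies $N_E(n)\le\omega(n)s_n$ for all large $n$.*

*Proof.* (1) If $E$ is finite or (D1) fails, Lemma 12 applies with $\mathcal H_0=\{0\}$ and intervals disjoint from $E$. So an admissible set $\{k_1<k_2<\cdots\}$ has $s_{k_{j+1}}-s_{k_j}\to0$. Hence $s_{k_j}=o(j)$, which is the claim.

(2) Choose nondecreasing positive integers $\ell_t\to\infty$, $t=0,1,\dots$, growing so slowly that
$$\ell_t^2\sup\{\alpha_k:s_k\ge t\}\to0,\qquad2\ell_t^2\le\inf\{\omega(n):s_n\ge t\}\quad\text{for large }t.$$
For each $t$ and $0\le i<\ell_t$, put into $E$ a run of $\ell_t$ consecutive integers, beginning at the first $n$ with $s_n\ge t+i/\ell_t$.

Then $N_E(n)\le(s_n+1)\ell_{\lfloor s_n\rfloor}^2\le\omega(n)s_n$ for large $n$. Moreover, (D1) holds and $\|\mathbf 1_E\|_\alpha=0$. For fixed $r$ and large $k\notin E$, the integers $k^{(1)},\dots,k^{(r)}$ are consecutive, so $|P_{k,r}(z)|\le2/(r|1-z|)$. This proves (D2), and Theorem 11 applies. ∎

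**Theorem 14.** *Let the weights be harmonic and satisfy (3). Let $E$ contain each $k$ independently with probability $p_k$, where $\{p_k\}\subset(0,1]$ is nonincreasing.*

1. *For every problem, $u_k\to\bar v$ almost surely, provided that*
$$\sum_m\exp(-\delta\,2^mp_{2^m})<\infty\qquad\text{for every }\delta>0.\tag{16}$$
*If (16) fails, convergence fails almost surely for one fixed problem on $\mathbb R$.*
2. *If $kp_k/\log k\to\infty$, then $E$ is almost surely admissible. Otherwise, almost surely there is a problem on $\mathbb R^3$, depending on $E$, for which convergence fails.*

*Proof.* Write $\chi_k=\mathbf 1_E(k)$.

*Convergence in (1).* Fix a problem and put $b_k=c\|u_k-Su_k\|^2$, with a deterministic $c>0$ so small that $b_k\le1$. This variable depends only on $\chi_0,\dots,\chi_{k-1}$. For $b\in[0,1]$, we have $\mathbb E\,e^{-\chi_kb}\le e^{-p_kb/2}$. Successive conditioning gives
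$$\mathbb E\exp\sum_{k\in D_m}\big(p_kb_k/2-\chi_kb_k\big)\le1.$$
By (6), $\sum_{D_m}\chi_kb_k\le K$ with $K$ deterministic. Therefore
$$\mathbb P\Big(\sum_{k\in D_m}b_k\ge\varepsilon2^m\Big)\le\exp\big(K-\varepsilon2^{m-1}p_{2^{m+1}}\big).$$
By (16), (4), and the Borel–Cantelli lemma, $\|b\|_\alpha=0$ almost surely. Lemmas 4 and 10 then give $u_k\to\bar v$.

*Divergence in (1).* Suppose that the series diverges for some $\delta$, which we may take below $1$. Then $p_k\to0$. For large $m$, the interval $[2^m,(1+\delta/4)2^m)$ misses $E$ with probability at least $\exp(-\delta2^mp_{2^m})$. These events are independent, so almost surely infinitely many occur. Apply Lemma 12 with $\mathcal H_0=\{0\}$.

*Convergence in (2).* We verify Condition D. For $0<\varepsilon<1$, the interval $[n,(1+\varepsilon)n)$ misses $E$ with probability at most $\exp(-\varepsilon np_{2n})$. This is summable, so almost surely $E$ is infinite and (D1) holds.

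For $z\ne1$, write
$$rP_{k,r}(z)=\sum_{i=k}^{k^{(r)}}(\chi_i-p_i)z^i+\sum_{i=k}^{k^{(r)}}p_iz^i.$$
The first sum is a stopped martingale whose second moment is at most $\mathbb E\sum_{i=k}^{k^{(r)}}p_i=r$. By Abel summation, the second has modulus at most $2/|1-z|$.

Fix $r\ge2$, and put $n=2^m$ and $\ell=\lceil r^2/p_{4n}\rceil=o(n/\log n)$. For $k\in D_m$, let $Y_k(z)=|P_{k,r}(z)|$ if $k^{(r)}<k+\ell$, and let $Y_k(z)=1$ otherwise. For large $m$, Chebyshev's inequality bounds the probability of the second case by $4/r^2$. Thus
$$\mathbb E\,Y_k(z)\le\frac1{\sqrt r}+\frac2{r|1-z|}+\frac4{r^2}.\tag{17}$$
The variable $Y_k(z)\in[0,1]$ depends only on $\chi_k,\dots,\chi_{k+\ell-1}$. Hoeffding's inequality, applied in each residue class modulo $\ell$, gives
$$\mathbb P\Big(\frac1n\sum_{k\in D_m}\big(Y_k(z)-\mathbb E\,Y_k(z)\big)>\varepsilon\Big)\le\ell\exp\big(-2\varepsilon^2\lfloor n/\ell\rfloor\big).$$
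This remains summable in $m$ after a union bound over the $n$th roots of unity. Each $Y_k$ is $\ell$-Lipschitz on $\mathbb T$, and $\ell/n\to0$. Hence, almost surely,
$$\limsup_{m\to\infty}\ \sup_{z\in\mathbb T}\ \frac1n\sum_{k\in D_m}\big(Y_k(z)-\mathbb E\,Y_k(z)\big)\le0.$$
Intersect these events over $r$. Since $|P_{k,r}|\le Y_k$, (17) and (4) give (D2) for all $z\ne1$ simultaneously. Theorem 11 applies.

*Divergence in (2).* Suppose that $np_n\le c\log n$ for infinitely many $n$, where $c\ge1$. All limits below are taken along these $n$. Put
$$V_n=\Big[n,\Big(1+\frac1{10c}\Big)n\Big)\cap\mathbb Z,\qquad\sigma_n=\sum_{k\in V_n}p_k\le\frac{\log n}{10}+o(1).$$
Call $\theta\in(0,1)$ *resonant at $n$* if $\cos(2\pi k\theta)>1/2$ for all $k\in E\cap V_n$.

Let $\psi:\mathbb Z\to[0,9]$ have period $Q\le4\sqrt n$ and average $\bar\psi$. By monotonicity, the sum of $p_k$ over a residue class modulo $Q$ in $V_n$ differs from $\sigma_n/Q$ by at most $p_n$. Since $Qp_n\to0$ and $\sum_{V_n}p_k^2\to0$, we have, uniformly in $\psi$,
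$$\mathbb E\prod_{k\in E\cap V_n}\psi(k)=\prod_{k\in V_n}\big(1+p_k(\psi(k)-1)\big)=\exp\big(\sigma_n(\bar\psi-1)+o(1)\big).\tag{18}$$

Fix an open interval $J\subset(0,1)$. For large $n$ and each prime $q\in[n^{1/4},2n^{1/4}]$, choose an integer $a_q$ with $a_q/q\in J$. Let $\psi_q(k)=3$ if $\cos(2\pi ka_q/q)>1/2$, and $\psi_q(k)=0$ otherwise. Put
$$X_q=\prod_{k\in E\cap V_n}\psi_q(k).$$
The averages of $\psi_q$ and $\psi_q^2$ are $1+O(n^{-1/4})$ and $3+O(n^{-1/4})$. For $q\ne q'$, the average of $\psi_q\psi_{q'}$ is $1+O(n^{-1/4})$ by the Chinese remainder theorem. So (18) gives
$$\mathbb E X_q=1+o(1),\qquad\mathbb E X_qX_{q'}=1+o(1),\qquad\mathbb E X_q^2=O(n^{1/5}).$$
The number of these primes is at least a constant times $n^{1/4}/\log n$. The average $X$ of the $X_q$ therefore satisfies
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\to1.$$
If $X>0$, then $J$ contains a point resonant at $n$.

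Consequently, almost surely, every interval $J$ with rational endpoints contains resonant points for infinitely many $n$. Resonance at $n$ is an open condition. By Baire's theorem, some $\theta\in(0,1)$ is resonant at infinitely many $n$. Apply Lemma 12 to the rotation of $\mathbb R^2$ through $2\pi\theta$, with $\|\xi\|=1$ and $h=2\xi$. ∎

## 4. Consequences

We first express Theorem 14 through the expected number $\Sigma_n=\sum_{k<n}p_k$ of split steps.

**Corollary 15.** *Under the hypotheses of Theorem 14, almost sure convergence for each problem requires $\Sigma_n/(\log n\log\log n)\to\infty$, and almost sure admissibility requires $\Sigma_n/(\log n)^2\to\infty$. Given $\omega(n)\to\infty$, each property can be achieved with the corresponding ratio eventually at most $\omega(n)$.*

*Proof.* Put $a_m=2^mp_{2^m}$, and let $K_\delta$ be the sum in (16). By monotonicity and Jensen's inequality,
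$$2\Sigma_{2^N}\ge\sum_{m=1}^Na_m\ge\frac N\delta\log\frac N{K_\delta}.$$
As $\delta>0$ is arbitrary, the first assertion follows. The second follows by summation from $kp_k/\log k\to\infty$.

For sharpness, let $g(k)$ be $\log\log k$ or $\log k$, respectively. Choose a positive nondecreasing $\omega_1\to\infty$ with $\omega_1\le\omega/2$ eventually. Put $p_k=1$ for $k<16$, and $p_k=\min\{p_{k-1},\omega_1(k)g(k)/k\}$ afterwards. Since $g(k)/k$ decreases to $0$, we have $kp_k/g(k)\to\infty$, so Theorem 14 applies. Also $\Sigma_n\le16+\omega_1(n)g(n)\log n$. ∎

**Corollary 16.** *A set that misses a residue class is not admissible. In particular, the set of primes is not admissible. For harmonic weights and $c>1$, the set $\{\lfloor j^c\rfloor:j\ge1\}$ is admissible if and only if $c$ is not an integer.*

*Proof.* Suppose that $E$ misses the class $a$ modulo $q\ge2$. In Lemma 12, let $U$ be the shift on the functions on $\mathbb Z/q\mathbb Z$ with sum zero. Take $h=1-q\mathbf 1_{\{a\}}$, and let $\xi$ represent evaluation at $0$. Then $\langle U^kh,\xi\rangle=h(k)=1$ on $E$. The primes miss $0$ modulo $4$, and the $c$th powers miss $2$ modulo $4$ for integers $c\ge2$.

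Now let $c$ be nonintegral and $k_j=\lfloor j^c\rfloor$. Since $k_{j+1}/k_j\to1$, (D1) holds. Fix $h\ge1$ and put $\Delta_j=(j+h)^c-j^c$. By Lemma 5, $aj^c+b\Delta_j$ is uniformly distributed modulo $1$ for all real $(a,b)\ne(0,0)$. In particular, the pairs $(j^c,(j+h)^c)$ are uniformly distributed in $\mathbb R^2/\mathbb Z^2$.

For $z=e^{2\pi i\theta}$ with $0<\theta<1$, and with $\{\cdot\}$ denoting the fractional part,
$$z^{k_{j+h}-k_j}=e^{2\pi i\theta\Delta_j}\,\Phi\big(j^c,(j+h)^c\big),\qquad\Phi(x,y)=e^{2\pi i\theta(\{x\}-\{y\})}.$$
Approximate the Riemann integrable function $\Phi$ in $L^1$ by trigonometric polynomials. Each resulting phase has the form $aj^c+(\theta+b)\Delta_j$ with integers $a,b$, and $\theta+b\ne0$. Hence $z^{k_{j+h}-k_j}$ has Cesàro limit $0$. It follows that
$$\lim_{J\to\infty}\frac1J\sum_{j\le J}\Big|\frac1r\sum_{i<r}z^{k_{j+i}}\Big|^2=\frac1r.$$
The gaps below $k_J$ are $O(k_J/J)$. So (4) gives $\|P_{\cdot,r}(z)\|_\alpha=O(r^{-1/2})$, which is (D2). ∎

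**Remark 17.** Taking $E$ to be all nonnegative integers in Theorem 11 recovers [8, Theorem 12]. We have proved that (D1) is necessary for admissibility, but we make no such claim for (D2).

## 5. Examples

The first example uses projections onto slowly turning lines, a mechanism familiar from Hundal's counterexample [19].

**Example 18** (additional split steps can destroy convergence). For harmonic weights, the set of $k_j=\lfloor j^{7/2}\rfloor$ is admissible by Corollary 16. We enlarge it to a set $E'$ that is not admissible.

Let $\theta=\sqrt2$, and write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the integers. We have $\|h\theta\|_{\mathbb Z}\ge1/(4h)$ for all $h\ge1$. By Dirichlet's theorem, there is an integer $1\le h_j\le j$ with
$$\frac1{4j}\le\|h_j\theta\|_{\mathbb Z}\le\frac1j.$$
Hence some $0\le m_j\le4j$ satisfies $\|(k_{j+1}-k_j-m_jh_j)\theta\|_{\mathbb Z}\le1/j$. For large $j$, we have $m_jh_j<k_{j+1}-k_j$, and we add the points $k_j+mh_j$, $1\le m\le m_j$. The gaps $g$ of $E'$ within $[k_J,k_{2J}]$ then satisfy
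$$\sum\sin^2(\pi g\theta)\le\sum_{J\le j<2J}\frac{\pi^2(4j+1)}{j^2}=O(1).\tag{19}$$

On $\mathcal H_1=\mathcal H_2=\mathbb R\oplus\mathbb C$, take $M=1$, $T(t,x)=(t,e^{2\pi i\theta}x)$, $f\equiv(1,0)$, $A=I$, and $G_2=0$. Let $G_1$ be the normal cone operator of the real line spanned by $(1,1)$. Then $S$ is the projection onto this line, and $\Gamma=\{0\}$.

For $l\in E'$, write $v_l=b_l(1,1)$. If $l$ and $l+g$ are consecutive in $E'$ and $\rho=\prod_{l\le k<l+g}(1-\alpha_k)$, then
$$b_{l+g}-b_l=(1-\rho)\big(\tfrac12-b_l\big)-\rho\,b_l\sin^2(\pi g\theta).$$
If $b_l\to0$, summing over $[k_J,k_{2J}]$ and using (19) gives $\sum(1-\rho)\to0$. But this sum is at least $1-\exp(s_{k_J}-s_{k_{2J}})$, which stays away from $0$. So $E'$ is not admissible.

The second example adapts the splitting of atoms used to construct rigidity sequences [20]; see also [21].

**Example 19** (finite-dimensional problems do not decide admissibility). For any weights satisfying (3), there is a set $E$ that is not admissible, although $u_k\to\bar v$ for every problem with $\dim\mathcal H_1<\infty$.

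*Construction.* At stage $j\ge1$, we have a uniform probability measure $\nu_j$ on at least $4j$ points $e^{2\pi ia/q}$ with negative real parts and distinct prime denominators. Let $\mathcal Q_j$ be the set of products of all but at most $j$ of these primes, and put $E_j=\bigcup_{Q\in\mathcal Q_j}Q\mathbb Z$. Then
$$\operatorname{Re}\int z^k\,d\nu_j\ge\tfrac12\qquad(k\in E_j).$$

Given at most $j$ points $z\in\mathbb T\setminus\{1\}$, some $Q\in\mathcal Q_j$ has $z^Q\ne1$ for all of them. Indeed, for each $z$ whose order divides the full product, it suffices to omit one prime dividing that order. By compactness, there is $N_j$ with the following property: if these points satisfy $|z-1|\ge1/j$, then $Q\in\mathcal Q_j$ can be chosen so that each of them satisfies
$$\Big|\frac1{N_j}\sum_{m<N_j}z^{mQ}\Big|\le\frac1j.\tag{20}$$

Put $H_j=jN_j\max\mathcal Q_j$. Starting from $t_0=0$, choose $t_j\ge t_{j-1}+2$ such that $H_j^2\alpha_k\le1/j$ whenever $s_k\ge t_j$. Obtain $\nu_{j+1}$ by replacing each atom with two nearby atoms of the required form. Take them so close that $\int z^k\,d\nu_j$ changes by at most $2^{-j-2}$ whenever $s_k<t_j+1$. Finally, let
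$$E=\bigcup_{j\ge1}\{k\in E_j:t_j\le s_k<t_{j+1}\}.$$

*Failure in Hilbert space.* A weak-* cluster point $\nu$ of the $\nu_j$ is supported in $\{\operatorname{Re}z\le0\}$. It satisfies $\operatorname{Re}\int z^k\,d\nu\ge1/4$ on every $E\cap W(t_j,1)$. Apply Lemma 12 to multiplication by $z$ on $L^2(\nu)$, regarded as a real space, with $\xi=1$ and $h=4$.

*Convergence in finite dimensions.* Let $\dim\mathcal H_1<\infty$ and $\bar v=0$, and fix an $\alpha$-limit $L$. Let $\mathbb B$ be a closed ball about $0$ containing the iterates, and put $\mathcal A=\bigcap_nT^n(\mathbb B)$.

By compactness, $T(\mathcal A)=\mathcal A$, and $\operatorname{dist}(T^nx,\mathcal A)\to0$ uniformly on $\mathbb B$. Together with (5) and $L(d_k)=0$, this gives $L_0(\operatorname{dist}(u_k,\mathcal A))=0$. A nonexpansive surjection of a compact metric space is an isometry, so $T$ agrees on $\mathcal A$ with an orthogonal operator $U$. Let $\Pi$ be the projection onto $\operatorname{Fix}(U)$.

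For $t_j\le s_k<t_{j+1}$, put $\varepsilon_k=\sum_{i=k}^{k+H_j}(d_i+\alpha_i)$. By (6), the Cauchy–Schwarz inequality, and the choice of $t_j$,
$$\sum_{k\in W(t,1)}\alpha_k\varepsilon_k^2\to0\qquad(t\to\infty).$$
The indicator of the indices $k$ with $s_{k+H_j}\ge t_{j+1}$ has seminorm zero, so we may disregard them.

Let $k$ be a remaining multiple of $M$, with $j$ large, and let $x\in\mathcal A$ be nearest to $u_k$. Choose $Q$ satisfying (20) for the eigenvalues of $U$ other than $1$. The interval $[k,k+H_j]$ contains $N_j$ consecutive multiples $l$ of $MQ$, all in $E$. For these,
$$\|u_l-Su_l\|\le\varepsilon_k,\qquad\|u_l-U^{(l-k)/M}x\|\le\operatorname{dist}(u_k,\mathcal A)+K\varepsilon_k.$$
By (20), the average of the points $U^{(l-k)/M}x$ is within $K/j$ of $\Pi x$. On the compact set $\mathbb B$, $\operatorname{dist}(u,\Xi)$ tends to $0$ uniformly with $\|u-Su\|$. Since $\Xi$ is convex, we conclude that $L_0(\operatorname{dist}(\Pi u_k,\Xi))=0$.

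By Lemma 9, the point $y=L(u_k)=L_0(u_k)$ therefore satisfies $\Pi y\in\Xi$. It also belongs to $F\cap\mathbb B\subset\mathcal A$, so $\Pi y=y$. Lemma 10 gives $u_k\to\bar v$.

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] Y. Censor, A. Gibali, and S. Reich, "Algorithms for the split variational inequality problem," *Numerical Algorithms*, vol. 59, pp. 301–323, 2012.

[5] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

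[6] C. Byrne, Y. Censor, A. Gibali, and S. Reich, "The split common null point problem," *Journal of Nonlinear and Convex Analysis*, vol. 13, pp. 759–775, 2012.

[7] K. R. Kazmi and S. H. Rizvi, "An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping," *Optimization Letters*, vol. 8, pp. 1113–1124, 2014.

[8] M. Dilshad, A. F. Aljohani, and M. Akram, "Iterative scheme for split variational inclusion and a fixed-point problem of a finite collection of nonexpansive mappings," *Journal of Function Spaces*, 2020.

[9] P. L. Combettes and L. E. Glaudin, "Solving composite fixed point problems with block updates," arXiv:2005.10235.

[10] P. L. Combettes and J. I. Madariaga, "Almost-surely convergent randomly activated monotone operator splitting methods," arXiv:2403.10673.

[11] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *International Conference on Machine Learning*, 2022.

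[12] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[13] J. Blum and B. Eisenberg, "Generalized summing sequences and the mean ergodic theorem," *Proceedings of the American Mathematical Society*, vol. 42, pp. 423–429, 1974.

[14] J.-P. Kahane and Y. Katznelson, "Entiers aléatoires et analyse harmonique," *Journal d'Analyse Mathématique*, vol. 105, pp. 363–378, 2008.

[15] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[16] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

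[18] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[19] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[20] B. Fayad and J.-P. Thouvenot, "On the convergence to 0 of $m_n\xi$ mod 1," *Acta Arithmetica*, vol. 165, pp. 327–332, 2014.

[21] J. T. Griesmer, "Recurrence, rigidity, and popular differences," *Ergodic Theory and Dynamical Systems*, vol. 39, pp. 1299–1316, 2019.
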